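# Tight Bounds for Approximating All k-Families and k-Cofamilies with One Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each $k$, the Greene-Kleitman theorem and its weighted version give a chain partition whose $k$-norm equals the maximum weight of a $k$-family. The partition depends on $k$. In this paper, we determine how well one partition can serve all $k$. A standard doubling argument stays within a factor of 4. We show that no smaller constant is possible, even for posets of dimension two with unit weights. More precisely, the best factor for unit-weight posets of width at most $N$ is exactly the optimal ratio of deterministic online bidding on $\{1,\dots,N\}$. For two prescribed values of $k$ the best factor is $(1+\sqrt5)/2$, and for three it is 2. The corresponding results hold for antichain partitions and $k$-cofamilies. The construction also gives tight bounds for robust coloring of permutation graphs and for planar routing with an unknown number of layers.

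## 1. Introduction

All partially ordered sets (posets) in this paper are finite. A subset is a *chain* if its elements are pairwise comparable, and an *antichain* if they are pairwise incomparable. The *height* and *width* of a poset are the largest sizes of a chain and of an antichain. A *$k$-family* is a set that $k$ antichains can cover, and a *$k$-cofamily* is a set that $k$ chains can cover. By Dilworth's theorem [Di50] and its dual, the $k$-cofamilies are the subsets of width at most $k$, and the $k$-families are those of height at most $k$. A poset has *dimension at most two* if its order is the intersection of two linear orders. We write $[N]=\{1,\dots,N\}$.

In a *weighted poset*, each element $x$ has a positive integer weight $w(x)$. We write $d_k^w$ and $\hat d_k^w$ for the maximum weights of a $k$-family and of a $k$-cofamily, and drop the superscript for unit weights. A *weighted chain (antichain) partition* is a multiset of chains (antichains) that covers each $x$ exactly $w(x)$ times. The *$k$-norm* of such a partition $\Gamma$ is
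$$m_k(\Gamma)=\sum_{C\in\Gamma}\min(|C|,k).$$
The next two theorems are due to Greene and Kleitman [GrKl76] and Greene [Gr76] for unit weights. We use the weighted forms given by Cong [Co93].

**Theorem 1.1** For every weighted poset and every $k\ge1$, the minimum $k$-norm of a weighted chain partition is $d_k^w$.

**Theorem 1.2** For every weighted poset and every $k\ge1$, the minimum $k$-norm of a weighted antichain partition is $\hat d_k^w$.

A partition attaining the minimum is called *$k$-saturated*. Greene and Kleitman proved that one chain partition can be both $k$-saturated and $(k+1)$-saturated. West [We86] constructed posets in which no chain partition is saturated for two nonconsecutive values below the height. Chappell [Ch02] determined the possible heights, widths and sizes of such posets, and realized them in dimension two. Algorithms for one value of $k$ are given in [Co93] and, for unit weights, in [CaGJT25].

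The examples of West and Chappell rule out exact saturation for all $k$, but do not determine how large the loss can be. On the positive side, Fukunaga, Halldórsson and Nagamochi [FuHN08] showed that one coloring of a perfect graph can approximate all concave cost functions, including the $k$-norms, within a constant factor. For posets, the folklore doubling method gives the factor 4, and we claim no novelty for this upper bound.

The closest lower bounds we know concern other structures. Chrobak, Kenyon, Noga and Young [ChKNY08] proved that 4 is the optimal deterministic size ratio for incremental medians, by an exact reduction from online bidding. We take the comparison with bidding from their work. Arutyunova and Röglin [ArRo22] proved a tight bound of 4 for hierarchical clustering with the discrete radius objective. The construction in [ChKNY08] prescribes which customers each facility serves cheaply. A poset does not offer this freedom, since every chain may be used and chains from different optimal solutions can be cut and joined.

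In this paper, we show that cutting and joining chains gains nothing in the worst case. A *bid sequence* $B$ is a sequence of positive integers $b_1<\dots<b_r$. Put $b_0=0$, and define
$$\operatorname{cost}_B(j)=b_1+\dots+b_i\qquad\text{for } b_{i-1}<j\le b_i.$$
The optimal bidding ratio on $[N]$ is
$$\rho_N=\min_{B:\ b_r=N}\ \max_{j\in[N]}\frac{\operatorname{cost}_B(j)}{j}.$$
Its first values are $1,\ 3/2,\ 2,\ 2,\ 11/5$, and it tends to 4 from below.

First, we record the upper bound $\rho_N$ (Section 2). Then we construct a poset of dimension at most two in which every chain partition is at least as expensive as some bid sequence (Section 3). From it we obtain our main result: $\rho_N$ is exactly the best factor for all $k$-norms in unit-weight posets of width at most $N$, so 4 is the best factor over all posets. We also characterize the factors that can be guaranteed at any fixed number of values of $k$ (Section 4). Moreover, we show that $\rho_N$ governs the incremental construction of maximum weighted $k$-families and $k$-cofamilies (Section 5). Finally, we apply the results to coloring and routing (Section 6).

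## 2. Existence of Nearly Saturated Chain and Antichain Partitions

In this section, we turn a bid sequence into a partition, and then estimate $\rho_N$.

**Lemma 2.1** Let $P$ be a weighted poset with $d_1^w\le N$. There are integers $N\ge j(1)\ge j(2)\ge\dots\ge1$ with the following property. For every bid sequence $B$, some weighted chain partition $\Gamma$ satisfies
$$m_k(\Gamma)\le\frac{\operatorname{cost}_B(j(k))}{j(k)}\,d_k^w$$
for all $k$ such that $j(k)$ is at most the last bid. The same holds for weighted antichain partitions, with $\hat d$ in place of $d$.

*Proof.* As in [Co93], replace each $x$ by an antichain of $w(x)$ copies. The largest $k$-family of the new poset has size $d_k^w$. Each of its chain partitions projects to a weighted chain partition of $P$ with the same chain sizes. So we may assume unit weights.

Let $u_h=|P|-\hat d_h$, where $\hat d_0=0$. A chain partition with exactly $h$ chains of size at least $k$ has $k$-norm at least $kh+u_h$. Let $h(k)$ minimize $kh+u_h$ over $h\ge0$. By Theorem 1.1,
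$$d_k\ge k\,h(k)+u_{h(k)}.\tag{2.1}$$
Since $u_N=0$, we have $h(k)\le N$. For $k<l$, adding the inequalities that express the optimality of $h(k)$ and $h(l)$ gives $(l-k)(h(l)-h(k))\le0$. Hence $j(k)=\max(h(k),1)$ is nonincreasing.

For $i=1,\dots,r$ in turn, list $b_i$ chains, possibly empty, whose union is a maximum $b_i$-cofamily. Delete from each chain the elements of earlier chains, and add the uncovered elements as singletons. Call the result $\Gamma$.

If $h(k)=0$, then $m_k(\Gamma)\le|P|\le d_k$, which suffices because $\operatorname{cost}_B(j)\ge j$ for all $j$. Otherwise let $j=h(k)$. The first $\operatorname{cost}_B(j)$ chains leave at most $u_j$ elements uncovered, so
$$m_k(\Gamma)\le k\operatorname{cost}_B(j)+u_j\le\frac{\operatorname{cost}_B(j)}{j}\,(kj+u_j).$$
Now apply (2.1). For antichain partitions, exchange chains and antichains throughout and use Theorem 1.2. ∎

The limit in the next lemma is folklore [ChKNY08], and similar recurrences occur in bounded search on a line [HiIKL99]. We include a proof for completeness.

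**Lemma 2.2** We have $\rho_N<4$ for every $N$, and
$$\rho_N=4-\frac{4\pi^2+o(1)}{(\log_2N)^2}\qquad\text{as }N\to\infty.$$

*Proof.* For the upper bound, fix $r\ge2$. Put $\theta=\pi/(r+2)$, $c=4\cos^2\theta$, and
$$a_i=(2\cos\theta)^i\,\frac{\sin((i+1)\theta)}{\sin\theta}>0\qquad(0\le i\le r).$$
Then $a_0=1$, $a_1=c$ and $a_{i+1}=c(a_i-a_{i-1})$. Hence $a_1+\dots+a_i=c\,a_{i-1}$.

Suppose $N\le a_r$. Bid the numbers $\min(\lfloor a_i\rfloor,N)$ for $i=1,\dots,r$, omitting any that does not exceed all earlier ones. Given $j\in[N]$, let $i\ge1$ be least with $a_i\ge j$. The cost of $j$ is at most $c\,a_{i-1}\le cj$, so $\rho_N\le c<4$. Since $a_r=(2\cos\theta)^r=2^r(1-O(1/r))$, a suitable $r$ always exists, and $r=\lceil\log_2N\rceil+1$ works for large $N$.

For the lower bound, take an optimal sequence $b_1<\dots<b_r=N$. Put $c=\rho_N$ and $s_i=b_1+\dots+b_i$. Then $s_{i+1}\le c(b_i+1)$ for $0\le i<r$. Thus $r\to\infty$ with $N$, and $s_4$ is bounded. Assume $r\ge5$. The numbers $v_i=(s_i-c)/c^{i/2}$ are positive for $3\le i\le r$, and
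$$v_{i-1}+v_{i+1}\le\sqrt c\;v_i\qquad(3<i<r).\tag{2.2}$$
As $\sqrt c<2$, the sequence $v_3,\dots,v_r$ is concave, so $v_r\le rv_4$. It follows that $N\le s_r=O(r2^r)$, and so $r\ge(1-o(1))\log_2N$.

Multiply (2.2) by $\omega_i=\sin(\pi(i-3)/(r-3))$ and sum over $3<i<r$. We have $\omega_3=\omega_r=0$ and $\omega_{i-1}+\omega_{i+1}=2\cos(\pi/(r-3))\,\omega_i$. Dropping the positive terms $v_3\omega_4$ and $v_r\omega_{r-1}$ gives $\sqrt c\ge2\cos(\pi/(r-3))$, as required. ∎

Applying Lemma 2.1 to an optimal bid sequence, we obtain

**Theorem 2.3** A weighted poset with $d_1^w\le N$ has a weighted chain partition $\Gamma$ with $m_k(\Gamma)\le\rho_N\,d_k^w$ for all $k$. A weighted poset with $\hat d_1^w\le N$ has a weighted antichain partition $\Lambda$ with $m_k(\Lambda)\le\rho_N\,\hat d_k^w$ for all $k$.

## 3. Covering Nested Cofamilies by Chains in a Poset

In this section, we construct a poset with nested subsets $X_1\subseteq\dots\subseteq X_N$, where $X_j$ is a $j$-cofamily. We determine exactly how few chains of a single partition can meet these sets.

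For a finite set $Z$ of positive integers, we define a poset $P(Z)$ in which every element has a *level* in $Z$. The poset $P(\emptyset)$ is empty. Otherwise, $P(Z)$ contains the following for each $z\in Z$:

- a *spine element* $x_z$ of level $z$;
- a *block* $R_z$, which is a copy of $P(Z\setminus\{z\})$ with its order and levels.

For all $y<z$ in $Z$, we add the relations
$$x_y<x_z,\qquad x_y<R_z,\qquad R_y<R_z,$$
where a relation involving a block applies to all its elements. Every added relation increases the index, and none leads from a block to the spine. Hence the result is a partial order, and
$$x_z\text{ is incomparable with every element of }R_y\text{ whenever }y\le z.\tag{3.1}$$
Contracting each block to a point gives a variant of the ladder used in the study of First-Fit chain partitions (see [MiWi18]).

**Lemma 3.1** The poset $P(Z)$ has dimension at most two. Its elements of level at most $j$ form a set of width at most $|Z\cap[j]|$.

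*Proof.* We use induction on $|Z|$. The first linear order lists the spine and then the blocks, both by increasing index. The second lists $R_z$ followed by $x_z$, for $z$ in increasing order. Inside each block, we use its own first and second order, respectively. The intersection of these two orders is $P(Z)$.

Let $A$ be an antichain of elements of level at most $j$. It contains at most one spine element and meets at most one block. If it lies in a block, induction applies. If it is a single spine element, the bound is immediate. If it contains $x_z$ and meets $R_y$, then $y\le z\le j$, and
$$|A|\le1+|(Z\setminus\{y\})\cap[j]|=|Z\cap[j]|.\qquad∎$$

By (3.1), a chain that contains a spine element of level at least $z$ is unavailable in $R_z$. Given a chain partition, we shall descend through the blocks, each time choosing one in which enough chains are unavailable. The following potential guides the choice.

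Fix $q\ge1$ and a nondecreasing map $\tau$ from $\{0,\dots,q\}$ to itself such that
$$\tau(0)=0,\qquad\tau(q)=q,\qquad\tau(b)<b\quad\text{for }0<b<q.\tag{3.2}$$
For $j\in[q]$, let $\beta(j)$ be the least $b$ with $\tau(b)\ge j$. Then $j\le\beta(j)\le q$. Let $T_j$ consist of $\beta(j)$ and the positive terms of the sequence
$$j-1,\quad\tau(j-1),\quad\tau^2(j-1),\quad\dots\tag{3.3}$$
Thus $\beta(j)$ is the only member of $T_j$ that is at least $j$. For $Z\subseteq[q]$, put
$$g(Z,j)=\sum_{b\in T_j}|Z\cap[b]|.$$

**Lemma 3.2** For every nonempty $Z\subseteq[q]$ and every chain partition of $P(Z)$, there is a $j\in Z$ such that at least $g(Z,j)$ chains contain an element of level at most $j$.

*Proof.* We use induction on $|Z|$. If $Z=\{j\}$, then $g(Z,j)=1$ and the claim holds. Suppose $|Z|\ge2$.

We first select some chains along the spine. Put $z_0=0$. As long as $z_{t-1}<\max Z$, define:

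- $y_t$, the least member of $Z$ greater than $z_{t-1}$;
- $D_t$, the chain of the partition that contains $x_{y_t}$;
- $z_t$, the largest $z$ with $x_z\in D_t$.

This gives $z_1<\dots<z_\ell=\max Z$. The chains $D_1,\dots,D_\ell$ are distinct, since their highest spine elements differ.

Let $s$ be the largest index in $[\ell]$ such that
$$\tau(z_s-1)\ge z_{s-1}.\tag{3.4}$$
The index 1 satisfies (3.4), so $s$ exists. Put $Z'=Z\setminus\{z_s\}$, and apply the induction hypothesis to the partition restricted to $R_{z_s}$. We obtain $j\in Z'$ such that at least $g(Z',j)$ chains contain an element of $R_{z_s}$ of level at most $j$. It remains to find
$$\Delta=g(Z,j)-g(Z',j)=|\{b\in T_j:\ b\ge z_s\}|$$
further chains containing an element of level at most $j$. Let $t$ satisfy $z_{t-1}<j\le z_t$.

*Case 1: $t<s$.* By (3.4), $\tau(z_s-1)\ge z_{s-1}\ge j$. Hence $\max T_j=\beta(j)<z_s$, and $\Delta=0$.

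*Case 2: $t\ge s$.* For $s<u\le\ell$, the choice of $s$ gives $\tau(z_u-1)<z_{u-1}$. Since $\tau$ is nondecreasing, $i<z_u$ then implies $\tau(i)<z_{u-1}$. Starting from $j-1<z_t$, we get $\tau^{t-s}(j-1)<z_s$. So at most $t-s$ terms of (3.3) are at least $z_s$. Counting $\beta(j)$ as well, we have $\Delta\le t-s+1$.

Now let $s\le u\le t$. Since $j\in Z$ and $j>z_{u-1}$, we have $y_u\le j$. Hence $D_u$ contains an element of level at most $j$. It also contains $x_{z_u}$ with $z_u\ge z_s$, so by (3.1) it is disjoint from $R_{z_s}$. Thus $D_s,\dots,D_t$ are $t-s+1$ chains that have not yet been counted. ∎

Write $P_N=P([N])$, and let $X_j$ be its set of elements of level at most $j$. By Lemma 3.1, $X_j$ is a $j$-cofamily. For a chain partition of $P_N$, let $f(j)$ be the number of chains that meet $X_j$. We call $f$ the *profile* of the partition.

**Theorem 3.3** For every chain partition of $P_N$, with profile $f$, there is a bid sequence $B$ ending at $N$ such that
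$$\operatorname{cost}_B(j)\le f(j)\qquad\text{for all }j\in[N].$$
Conversely, for every bid sequence $B$ ending at $N$, some chain partition has $f(j)\le\operatorname{cost}_B(j)$ for all $j\in[N]$.

*Proof.* For the converse, partition each $X_{b_i}\setminus X_{b_{i-1}}$ into at most $b_i$ chains, where $X_0=\emptyset$.

For the first statement, put $\sigma(0)=\tau(0)=0$. For $b=1,\dots,N$ in turn, let $\tau(b)$ be the least $i\in\{0,\dots,b-1\}$ with
$$\sigma(i)+b\le f(i+1),\tag{3.5}$$
and put $\sigma(b)=\sigma(\tau(b))+b$.

Suppose such an $i$ exists at every step. Let $b_1<\dots<b_r$ be the positive terms of $N,\tau(N),\tau^2(N),\dots$. For $b_{i-1}<j\le b_i$, we have
$$\operatorname{cost}_B(j)=\sigma(b_i)\le f(b_{i-1}+1)\le f(j),$$
as required.

Otherwise, let $q$ be the first value of $b$ for which no $i$ exists, and put $\tau(q)=q$. Then (3.2) holds. An index that violates (3.5) for $b$ also violates it for $b+1$, so $\tau$ is nondecreasing.

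For $j\in[q]$ we have $j-1<\tau(\beta(j))$. Hence (3.5) fails for $i=j-1$ and $b=\beta(j)$. The terms of (3.3) sum to $\sigma(j-1)$, so
$$f(j)<\sigma(j-1)+\beta(j)=\sum_{b\in T_j}b=g([q],j)\qquad\text{for all }j\in[q].\tag{3.6}$$
The block $R_N$ is a copy of $P_{N-1}$. Repeating this observation, we find a copy of $P_q$ in $P_N$ with the same levels. Lemma 3.2, applied to the partition restricted to this copy, contradicts (3.6). ∎

## 4. Lower Bounds for Nearly Saturated Partitions

In this section, we show that the bounds of Section 2 cannot be improved. We stretch the elements of $P_N$ so that each $X_j$ controls the $k$-norm on its own range of $k$.

Let $p=|P_N|$, and let $M>p$ be an integer. Put $L_j=M^{2(N-j)+1}$. Form $Q_{N,M}$ by replacing each element of level $j$ with a chain of $L_j$ elements, called its *segment*. Different segments are related as the original elements were. This poset has dimension at most two and width at most $N$. We give it unit weights.

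Let $I_j$ be the set of integers $k$ with $L_j/M\le k\le L_j/p$. It has at least $\lfloor M/p\rfloor$ members, and for $j<N$ they all exceed those of $I_{j+1}$.

**Lemma 4.1** For every chain partition $\Gamma$ of $Q_{N,M}$, there is a bid sequence $B$ ending at $N$ such that
$$\frac{m_k(\Gamma)}{d_k}\ge\frac{\operatorname{cost}_B(j)}{j+p/M}\qquad\text{for all }j\in[N]\text{ and }k\in I_j.$$

*Proof.* Assign each element of $P_N$ to a largest chain of $\Gamma$ among those meeting its segment. Elements assigned to the same chain are comparable, so this defines a chain partition of $P_N$. Let $f$ be its profile, and take $B$ from Theorem 3.3. Fix $j\in[N]$ and $k\in I_j$.

The segments of level at most $j$ can be covered by $j$ chains. The other segments contain at most $pL_j/M^2\le kp/M$ elements in total. Therefore
$$d_k\le k(j+p/M).$$

If all the $f(j)$ chains assigned to $X_j$ have size at least $k$, then $m_k(\Gamma)\ge kf(j)$. If not, some segment of level at most $j$ meets only chains of size less than $k$. Each such chain contributes its full size to the $k$-norm, so
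$$m_k(\Gamma)\ge L_j\ge kp\ge kf(j).$$
In both cases $m_k(\Gamma)\ge k\operatorname{cost}_B(j)$. ∎

For every $B$ ending at $N$, some $j$ has $\operatorname{cost}_B(j)\ge\rho_Nj$. Hence every chain partition of $Q_{N,M}$ satisfies
$$\max_k\frac{m_k(\Gamma)}{d_k}\ge\frac{\rho_N}{1+p/M}.\tag{4.1}$$

Reversing one of the two linear orders that define a poset of dimension at most two gives its *conjugate*. The chains of either poset are the antichains of the other, so our lower bounds pass to antichain partitions. Letting $M$ grow in (4.1), we obtain the main result.

**Theorem 4.2** Let $N\ge1$ and $c<\rho_N$.

(1) There is a unit-weight poset of dimension at most two and width at most $N$ in which every chain partition $\Gamma$ has $m_k(\Gamma)>c\,d_k$ for some $k$.

(2) There is a unit-weight poset of dimension at most two and height at most $N$ in which every antichain partition $\Lambda$ has $m_k(\Lambda)>c\,\hat d_k$ for some $k$.

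Thus Theorem 2.3 is best possible for every $N$, and 4 is the least factor valid for all posets.

The examples are large. We have $|P_N|=N(1+|P_{N-1}|)<e\,N!$, so $M=Np$ gives the factor $\rho_N/(1+1/N)$ with $\exp(O(N^2\log N))$ elements. We do not determine the best factor as a function of the number of elements.

Next, suppose that only $t$ values of $k$ matter, each with its own tolerance.

**Theorem 4.3** For real numbers $c_1,\dots,c_t\ge1$, the following are equivalent.

(1) For every weighted poset and all integers $k_1>\dots>k_t\ge1$, some weighted chain partition $\Gamma$ has $m_{k_i}(\Gamma)\le c_i\,d^w_{k_i}$ for all $i$.

(2) The same holds for weighted antichain partitions and $\hat d^w_{k_i}$.

(3) For all positive integers $j_1\le\dots\le j_t$, some bid sequence $B$ ending at $j_t$ has $\operatorname{cost}_B(j_i)\le c_i\,j_i$ for all $i$.

If (3) fails, then (1) and (2) fail for unit-weight posets of dimension at most two.

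*Proof.* Lemma 2.1, with $j_i=j(k_i)$, shows that (3) implies (1) and (2).

Suppose (3) fails for $j_1,\dots,j_t$, and put $N=j_t$. Only finitely many bid sequences end at $N$. So for large $M$, each of them has an index $i$ with $\operatorname{cost}_B(j_i)>c_i(j_i+p/M)$. Taking also $M\ge tp$, we can choose $k_1>\dots>k_t$ with $k_i\in I_{j_i}$. By Lemma 4.1, (1) fails for $Q_{N,M}$ and (2) fails for its conjugate. ∎

**Corollary 4.4** For $t=2$, the conditions of Theorem 4.3 hold if and only if $c_1(c_2-1)\ge1$. The least common factor $c_1=\dots=c_t$ is $(1+\sqrt5)/2$ for $t=2$, and is 2 for $t=3$.

*Proof.* Let $t=2$ and $c_1(c_2-1)\ge1$. If $j_2\le c_1j_1$, the single bid $j_2$ suffices. Otherwise bid $j_1,j_2$, and note that $j_1+j_2<(1+1/c_1)j_2\le c_2j_2$.

If $c_1(c_2-1)<1$, choose positive integers with $c_2-1<j_1/j_2<1/c_1$. A sequence with $\operatorname{cost}_B(j_1)\le c_1j_1<j_2$ has a bid $b$ with $j_1\le b<j_2$. Then $\operatorname{cost}_B(j_2)\ge j_1+j_2>c_2j_2$, so (3) fails.

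For $t=3$, the factor 2 is achieved as follows.

- If $j_2\le2j_1$, bid the members of $\{j_2,j_3\}$.
- Otherwise, if $j_1+j_3\le2j_2$, bid $j_1,j_3$.
- In the remaining case $j_3>2j_2-j_1>j_1+j_2$, and we bid $j_1,j_2,j_3$.

For $(j_1,j_2,j_3)=(1,2,3)$, the four sequences $(3)$, $(2,3)$, $(1,3)$ and $(1,2,3)$ have ratios $3,2,2,2$. So no smaller factor works. ∎

## 5. Building Maximum Weighted k-Families and k-Cofamilies Incrementally

In this section, chains are chosen one at a time and are never revised. We ask how many are needed to match a maximum weighted $k$-cofamily. The lower bound holds even if we may leave much more weight uncovered than the optimum does.

**Theorem 5.1** (1) Every weighted poset of width at most $N$ has a sequence of disjoint, possibly empty, chains whose first $\lfloor\rho_Nk\rfloor$ members have total weight at least $\hat d_k^w$, for every $k$.

(2) Let $1\le c<\rho_N$ and $\lambda\ge1$. There is a weighted poset of dimension at most two and width at most $N$ with the following property. For every sequence of chains, there is a $k\in[N]$ such that the first $\lfloor ck\rfloor$ chains leave more than $\lambda$ times as much weight uncovered as a maximum weighted $k$-cofamily does.

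Both statements also hold for antichains, height and $k$-families.

*Proof.* For (1), take an optimal bid sequence $B$ ending at $N$. List the chains of a maximum weighted $b_i$-cofamily for each $i$ in turn, and delete repeated elements. For $k\le N$, the first $\operatorname{cost}_B(k)\le\lfloor\rho_Nk\rfloor$ chains cover a maximum weighted $b_i$-cofamily with $b_i\ge k$. The first $\operatorname{cost}_B(N)$ chains cover the whole poset, which settles $k>N$.

For (2), choose an integer $M>\lambda p$, and give each element of level $j$ in $P_N$ the weight $M^{N-j}$. The $k$-cofamily $X_k$ leaves weight at most $pM^{N-k-1}$ uncovered. Every element of $X_k$ weighs more than $\lambda$ times this amount.

Suppose a sequence of chains violates the conclusion. Then its first $\lfloor ck\rfloor$ members cover $X_k$ for every $k\in[N]$. Assigning each element to the first chain that contains it gives a chain partition with profile $f(k)\le ck$. Theorem 3.3 now gives $\rho_N\le c$, a contradiction.

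For antichains, the proof of (1) is the same, and (2) follows by passing to the conjugate. ∎

## 6. Applications

In this section, we return to two settings from [Co93] and require one solution to serve many objectives.

### 6.1. Robust Coloring of Comparability and Incomparability Graphs

Let $\varphi$ be nondecreasing and concave, with $\varphi(0)=0$. The *$\varphi$-cost* of a proper coloring is the sum of $\varphi(|C|)$ over its color classes $C$. In the spirit of [FuHN08], call a coloring *$c$-robust* if its $\varphi$-cost is at most $c$ times the minimum for every such $\varphi$.

On $\{0,\dots,n\}$, each such $\varphi$ is a nonnegative combination of the functions $\min(x,k)$ with $k\in[n]$. Hence a coloring is $c$-robust exactly when each of its $k$-norms is at most $c$ times the minimum. Colorings of incomparability graphs are chain partitions, and colorings of comparability graphs are antichain partitions. For posets of dimension at most two, these graphs are the permutation graphs. Theorems 1.1, 1.2, 2.3 and 4.2 therefore give

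**Corollary 6.1** Every $N$-colorable comparability or incomparability graph has a $\rho_N$-robust coloring. For each $c<\rho_N$, some $N$-colorable permutation graph has no $c$-robust coloring. In particular, no factor below 4 holds for all permutation graphs, whatever the running time allowed.

### 6.2. Planar Routing for Channels with an Unknown Number of Layers

Consider a channel with weighted two-terminal nets, each joining the upper side to the lower side [CoLi91, Co93]. A set of nets fits in one layer exactly when its terminals appear in the same order on both sides. Such sets are the chains of a poset of dimension at most two, and every poset of dimension at most two arises in this way.

Suppose that nets must be assigned to layers $1,2,\dots$ before the number of available layers is known. Theorem 5.1 and Lemma 2.2 give

**Corollary 6.2** Every such channel has an assignment in which, for every $k$, the first $4k-1$ layers carry at least the weight of an optimal $k$-layer routing. For each $c<4$, there is a channel in which no assignment achieves this for every $k$ with its first $\lfloor ck\rfloor$ layers.
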